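# A Convex Body on Which Every Self-Concordant Barrier with Subquadratic Parameter Has Geodesic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortest paths in the Riemannian metric of a self-concordant barrier satisfy the geodesic equation. We ask whether a barrier with a small parameter can always be chosen so that the converse holds, at least approximately. For each even $n$ we give a convex body in $R^n$, and a polytope close to it, on which every smooth barrier with parameter at most $n^2/800$ has a nonconstant solution that returns to its starting point. If the parameter is $O(n)$, exponentially many such loops start at one point. For barriers on the first body whose gradient is semialgebraic, uniqueness of the solution between any two points forces the parameter to be at least $2^{n/2}$. The standard barriers of linear and semidefinite programming have no loops. However, for the logarithmic barrier on the $n$-simplex, $n\ge6$, a solution can be more than $(n+1)/2$ times as long as the shortest path.

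## 1 Introduction

The Hessian of a self-concordant barrier turns the interior of a convex set into a Riemannian manifold. Nesterov and Todd [15] showed that distance in this manifold measures how many short steps an interior-point method needs to get from one point to another. They proposed shortest paths as a guide to the design of algorithms, and computed them in several sets. For the orthant, the hypercube, and the semidefinite and Lorentz cones, their computation solves the geodesic equation and then uses the fact that the solution with given endpoints is unique. In all four cases the barrier also has the smallest possible parameter.

Every convex body in $R^n$ has barriers with parameter $n$, namely the universal barrier [13, 10] and the entropic barrier [4, 5]. One may therefore hope that the picture in [15] extends to all convex sets, so that some barrier with a small parameter has only shortest paths as solutions of the geodesic equation. For complexity purposes it would be enough for the solutions to be shortest up to a bounded factor.

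We show that even this weaker statement is false. Our example is the $\ell_2$-sum of $m=n/2$ squares,
$$\Big\{x\in R^n:\ \sum_{i=1}^m\max\{x_{2i-1}^2,x_{2i}^2\}\le m\Big\}.$$
On this set, and on a polytope approximating it, every smooth barrier with parameter $\nu\le n^2/800$ has a *geodesic loop*: a solution of positive length whose endpoints coincide. No symmetry or special form of the barrier is assumed. If the gradient of the barrier is semialgebraic, then uniqueness of solutions on the displayed set requires $\nu\ge2^{n/2}$. We do not know whether either bound is sharp.

The closest continuation of [15] is by Nesterov and Nemirovski [14], who compare primal central paths with shortest paths. Our Lemma 2.1 adapts their Cauchy–Schwarz estimate for lengths. The geodesic equation is used algorithmically by Lee and Vempala [9] and by Permenter [16]. Particular barriers are known to have positive curvature, for example the logarithmic barrier on the simplex (see [11]), but this leaves open the choice of a better barrier. Criscitiello, Nieuwboer and Walter [6] bound the parameter from below for domains in a prescribed negatively curved manifold, whereas here the metric is produced by the barrier. We know of no earlier lower bound on the parameter that is derived from the uniqueness of geodesics or the absence of loops.

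Several of our tools come from metric geometry. Lemma 3.1 is in the spirit of the work of Karlsson and Noskov [8] on boundary segments in Hilbert geometry. The logarithmic coordinates of Section 4.2 are similar to those of Vernicos [17], and logarithmic limits for general barriers appear in [1]. The angle bound in Theorem 4.2 is an analogue of Gromov's link condition [3].

Section 2 fixes the notation and collects some estimates. Section 3 describes the example. The two lower bounds are proved in Section 4, and Section 5 treats the standard barriers.

## 2 Definitions and basic estimates

Let $Q\subset R^n$ be a convex body. A *$\nu$-self-concordant barrier* for $Q$ is a convex function $F$ on $\operatorname{int}Q$ that tends to infinity at the boundary and satisfies
$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad |\langle F'(x),h\rangle|\le\sqrt\nu\,\|h\|_x,$$
where $\|h\|_x:=\langle F''(x)h,h\rangle^{1/2}$. As in [15], all barriers are assumed to be infinitely differentiable. Lengths are measured in these local norms, and $\rho$ is the resulting distance. By [15, Theorem 2.1], $\rho$ is complete and any two points are joined by a shortest path.

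A *local geodesic* is a solution $\xi:[0,1]\to\operatorname{int}Q$ of
$$F''(\xi)\xi''+\tfrac12F'''(\xi)[\xi',\xi']=0. \tag{2.1}$$
Equivalently, it is a locally shortest curve of constant speed. A *geodesic loop at $x$* is a nonconstant local geodesic with $\xi(0)=\xi(1)=x$. Its initial and final velocities may differ. In the terminology of [15], such a curve is not $\tau$-geodesic for any $\tau$.

We say that $F$ has *unique geodesics* if any two points are joined by only one local geodesic. That curve is then the shortest path, and it depends continuously on its endpoints.

We use the following standard facts [12, Sections 4.1 and 4.2]. First, $|F'''(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$. Next, for $x\in\operatorname{int}Q$,
$$\|h\|_x<1\ \Longrightarrow\ x+h\in\operatorname{int}Q, \tag{2.2}$$
$$x\pm h\in Q\ \Longrightarrow\ \|h\|_x\le\nu+2\sqrt\nu, \tag{2.3}$$
$$y\in Q\ \Longrightarrow\ \langle F'(x),y-x\rangle\le\nu. \tag{2.4}$$
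By definition, $F$ is $\sqrt\nu$-Lipschitz with respect to $\rho$. By (2.2), $\ln\ell$ is 1-Lipschitz for every affine function $\ell$ that is positive on $\operatorname{int}Q$.

**Lemma 2.1** *Let $x\in\operatorname{int}Q$, $x\pm h\in Q$, $t>0$, and $x':=x+(1-e^{-t})h$. Then the length $L$ of the segment $[x,x']$ satisfies*
$$L^2\le t\,\big(F(x')-F(x)+2\nu\big).$$

**Proof:** Put $\epsilon:=e^{-t}$ and $\phi(s):=F(x+(1-s)h)$. By the Cauchy–Schwarz inequality,
$$L^2=\Big(\int_\epsilon^1\sqrt{\phi''(s)}\,ds\Big)^2\le t\int_\epsilon^1s\phi''(s)\,ds=t\,\big[\phi(\epsilon)-\phi(1)+\phi'(1)-\epsilon\phi'(\epsilon)\big].$$
Both $\phi'(1)=\langle F'(x),-h\rangle$ and $-\epsilon\phi'(\epsilon)=\langle F'(x'),x+h-x'\rangle$ are at most $\nu$ by (2.4). □

Now suppose that $Q=-Q$. Define the *depth* $w(x)$ by $x\in(1-e^{-w(x)})\,\partial Q$. If $Q^\circ$ is the polar body, then
$$w(x)=\max_{s\in Q^\circ}\,\big[-\ln(1-\langle s,x\rangle)\big],$$
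so $w$ is 1-Lipschitz. Integrating (2.4) along $[0,x]$ and then applying Lemma 2.1, we get
$$F(x)-F(0)\le\nu\,w(x),\qquad w(x)\le\rho(0,x)\le\sqrt\nu\,(w(x)+1). \tag{2.5}$$

## 3 Curves in a sum of squares

Let $n=2m$. In this section and the next we write $x=(x_1,\dots,x_m)$ with $x_i\in R^2$, and $|x_i|$ denotes the maximum norm.

Let $\psi_0(r):=r^2$. If $1/\delta$ is a positive integer, let $\psi_\delta$ be the piecewise linear function that agrees with $r^2$ at the multiples of $\delta$. Define
$$Q_\delta:=\Big\{x:\ \sum_{i=1}^m\psi_\delta(|x_i|)\le m\Big\}.$$
Thus $Q_0$ is the set in the introduction, and $Q_\delta$ is a polytope for $\delta>0$. Since $\psi_\delta$ is convex and increasing with $\psi_\delta(1)=1$,
$$\{x:\ |x_i|\le1\text{ for all }i\}\ \subset\ Q_\delta\ \subset\ \Big\{x:\ \sum_i|x_i|\le m\Big\}. \tag{3.1}$$

Fix a $\nu$-self-concordant barrier $F$ for $Q_\delta$. The main property of these sets is that a curve which stays deep can hardly change the numbers $|x_i|$.

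**Lemma 3.1** *Let $R,\eta>0$ and $K:=\lfloor R/\eta\rfloor+1$. Suppose that $x$ and $x'$ are joined by a curve of length at most $Rt$ on which $w\ge\eta t$. Then, as $t\to\infty$ and uniformly over such curves,*
$$\big||x_i|-|x_i'|\big|\le K\delta+o(1),\qquad i=1,\dots,m.$$

**Proof:** First let $[y,y']$ be a segment in $\partial Q_\delta$. The convex functions $\psi_\delta(|x_i|)$ have a constant sum on it, so each of them is affine there. With $r:=|y_i|$ and $r':=|y_i'|$ we obtain
$$\tfrac12\big(\psi_\delta(r)+\psi_\delta(r')\big)=\psi_\delta\big(\tfrac12|y_i+y_i'|\big)\le\psi_\delta\big(\tfrac12(r+r')\big).$$
Hence $\psi_\delta$ is affine between $r$ and $r'$, and $|r-r'|\le\delta$.

Now take any sequence of curves as in the statement, with $t\to\infty$. Cut each into $K$ pieces of equal length by points $x=x^0,\dots,x^K=x'$. Choose $s^k\in Q_\delta^\circ$ with $1-\langle s^k,x^k\rangle\le e^{-\eta t}$. Since $\ln(1-\langle s^k,\cdot\rangle)$ is 1-Lipschitz,
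$$1-\langle s^k,x^{k+1}\rangle\le e^{(R/K-\eta)t}\to0.$$
Pass to a subsequence along which all $x^k$ and $s^k$ converge. The limits of $x^k$ and $x^{k+1}$ lie in a common supporting hyperplane, so they are joined by a segment in $\partial Q_\delta$. It remains to apply the first paragraph $K$ times. □

The boundary of $Q_\delta$ contains the torus $\{x:|x_i|=1\text{ for all }i\}$. We call a point $z$ of this torus *marked* if each $z_i$ is a corner of the square $[-1,1]^2$ or the midpoint of a side. For marked points we write $z\prec z'$ if $z'$ is obtained from $z$ by moving one or more midpoints to adjacent corners. Let $Z_k$ be the set of marked points whose first $k$ components are corners and whose other components are midpoints.

Given $z\in Z_k$, $1\le j\le m-k$ and $\sigma\in\{\pm1\}^j$, we define the *octagon*
$$z=z^0\prec z^1\succ z^2\prec\cdots\prec z^7\succ z^8=z \tag{3.2}$$
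as follows. At each step, and for every $i=1,\dots,j$, component $k+i$ advances to the next of the eight distinguished points of the square, in the direction given by $\sigma_i$. The other components stay fixed.

Along the closed polygon (3.2), component $k+i$ has winding number $\sigma_i$ about the origin of $R^2$. If $z$ is uniformly distributed on $Z_k$, then $z^r$ is uniform on $Z_k$ for even $r$ and on $Z_{k+j}$ for odd $r$.

## 4 Lower bounds on the parameter

### 4.1 Arbitrary barriers

**Theorem 4.1** *Let $0\le\delta\le1/(5n)$, let $j$ be a positive integer, and let $F$ be a $\nu$-self-concordant barrier for $Q_\delta$ with*
$$\nu\le\frac{n^2}{800\,j}.$$
*Then there is a point at which $F$ has at least $2^{j-1}$ distinct geodesic loops. Each is a local minimizer of length among the loops at that point.*

The idea is that $F$ cannot vary much on all octagons, so some of them are short. To contract one of these we must leave the deep part of the set. This lowers $F$ by a large amount and therefore requires a much longer curve.

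**Proof:** *Step 1: growth rates.* For a marked point $z$ put $z(t):=(1-e^{-t})z$. The function $F$ is bounded below and satisfies (2.5). Hence there is a sequence $t\to\infty$ along which the limits
$$T(z):=\lim F(z(t))/t\ \le\ \nu$$
exist for all marked points. We use only this sequence.

Let $z\prec z'$. By (3.1), $z(t)\pm(z'-z)\in Q_\delta$. So Lemma 2.1 shows that
$$\big(\text{length of }[z(t),z'(t)]\big)^2\le\big(T(z')-T(z)+o(1)\big)\,t^2. \tag{4.1}$$

For each $i$ choose a signed coordinate function $s_i$ on $R^2$ with $s_i(z_i')=1$. If $z_i\ne z_i'$, take the one with $s_i(z_i)=0$. By (3.1), $\ell(x):=m-\sum_is_i(x_i)$ is positive on $\operatorname{int}Q_\delta$. We have $\ell(z'(t))=me^{-t}$ and $\ell(z(t))\ge1$, so that $\rho(z(t),z'(t))\ge t-\ln m$. Comparing with (4.1) gives $T(z')\ge T(z)+1$. Similarly, Lemma 2.1 and $\rho(0,z(t))\ge t$ give $T(z)\ge1$. Thus
$$k+1\le T(z)\le\nu,\qquad z\in Z_k. \tag{4.2}$$

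*Step 2: octagons on which $T$ varies little.* Let $A_k$ be the mean of $1/T$ over $Z_k$, and put $p:=\lfloor m/j\rfloor$ and $q:=\lfloor p/2\rfloor$. Our hypothesis reads $j\nu\le m^2/200$, and $\nu\ge m$ by (4.2). Hence $p\ge200$, and
$$q(p-q)\ge\frac{p^2-1}{4}\ge\frac{0.99\,m^2}{4j^2}.$$
By (4.2), $\sum_{r=q}^{p-1}(A_{rj}-A_{(r+1)j})\le A_{qj}\le1/(qj)$. So for some $k\le m-j$,
$$A_k-A_{k+j}\le\frac1{jq(p-q)}\le\frac{4j}{0.99\,m^2}\le\frac1{48\nu}.$$

For the octagon (3.2) define
$$e(z,\sigma):=\sum_{r=1}^8\Big|\frac1{T(z^r)}-\frac1{T(z^{r-1})}\Big|.$$
Since $T$ increases along $\prec$, the mean of $e$ over $z\in Z_k$ and $\sigma\in\{\pm1\}^j$ equals $8(A_k-A_{k+j})\le1/(6\nu)$. By Markov's inequality, there is a $z\in Z_k$ such that $e(z,\sigma)\le1/(3\nu)$ for at least $2^{j-1}$ choices of $\sigma$.

Fix this $z$ and such a $\sigma$, and write $T:=T(z)$. Going around the octagon in the better of the two directions, we find
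$$\frac1{T(z^r)}\ge\frac1T-\frac1{6\nu}\ge\frac5{6T}$$
for all $r$. Therefore
$$\sum_{r=1}^8|T(z^r)-T(z^{r-1})|^{1/2}\le\frac{6T}5\sqrt{8e(z,\sigma)}<\frac{1.96\,T}{\sqrt\nu}.$$
Put $R:=0.99\,T/\sqrt\nu$. By (4.1), for large $t$ the polygon with vertices $z^0(t),\dots,z^8(t)$ has length less than $2Rt$.

*Step 3: minimization.* Consider any loop at $z(t)$ of length at most $2Rt$. Each of its points $x$ is joined to $z(t)$ by an arc of the loop of length at most $Rt$. Hence
$$F(x)\ge F(z(t))-\sqrt\nu Rt=(0.01\,T-o(1))\,t.$$
By (2.5), for large $t$ we have $w\ge\eta t$ on the loop, where $\eta:=0.009\,T/\nu$.

Now $R/\eta=110\sqrt\nu<4n$, so $K\le4n$ and $K\delta\le4/5$ in Lemma 3.1. Thus, for large $t$, every such loop lies in the set $\{x:|x_i|\ge1/10\text{ for all }i\}$. In particular, the winding numbers of its components are defined.

Among these loops, consider those for which components $k+1,\dots,k+j$ have winding numbers $\sigma_1,\dots,\sigma_j$. By Step 2 this class is nonempty. Since $\rho$ is complete and winding numbers are preserved under uniform limits, the Arzelà–Ascoli theorem gives a shortest member. Small perturbations do not change its winding numbers, so it is a local minimizer of length. Parametrized with constant speed, it is a nonconstant solution of (2.1). Different vectors $\sigma$ give different loops. □

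**Corollary 4.1** *Let $n\ge800$ be even and $\delta\le1/(5n)$. The universal barrier and the entropic barrier of $Q_\delta$ each have at least $2^{\lfloor n/800\rfloor-1}$ geodesic loops at some point.*

**Proof:** Both barriers have parameter $n$ [10, 5]. □

By the Cartan–Hadamard theorem, Theorem 4.1 also shows that any barrier of nonpositive sectional curvature for these sets must have $\nu>n^2/800$.

### 4.2 Barriers with a semialgebraic gradient

We now take $\delta=0$ and assume that the map $F'$ is semialgebraic. By the Tarski–Seidenberg theorem [2], this covers all barriers obtained from logarithms of polynomials by linear combinations, affine substitutions, partial minimization and conjugation. One example is
$$F(x)=\min_{r_i>|x_i|}\Big[-\ln\Big(m-\sum_ir_i^2\Big)-\sum_i\ln\big((r_i^2-x_{i1}^2)(r_i^2-x_{i2}^2)\big)\Big],$$
a barrier for $Q_0$ with parameter $2n+1$.

**Theorem 4.2** *Let $F$ be a $\nu$-self-concordant barrier for $Q_0$ with a semialgebraic gradient. If $F$ has unique geodesics, then $\nu\ge2^{n/2}$.*

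The gain over Theorem 4.1 comes from computing large distances asymptotically, instead of bounding them by differences of $F$. We first introduce coordinates.

Let $S:=\{\theta\in R^m:\theta>0,\ \|\theta\|_2^2=m\}$. For $u=(u_0,\dots,u_m)$ with $0\le u_i\le u_0$, define $X(u,\theta)$ by
$$X(u,\theta)_i:=\theta_i\,(1-e^{-u_0},\,1-e^{-u_i}),\qquad i=1,\dots,m.$$
This map is linear in $\theta$, and for $\theta\in S$ the point $X(u,\theta)$ has depth $u_0$. A *chart* is a map obtained from $X$ by applying a symmetry of the square in each component. We use the letter $X$ for any chart. A *chamber* is a cone
$$W=\{u:\ 0\le u_{\pi(1)}\le\dots\le u_{\pi(m)}\le u_0\},$$
where $\pi$ is a permutation. Put $V_k:=\partial X/\partial u_k$.

**Lemma 4.1** *Let $\theta$ range over a compact subset of $S$, and put $x:=X(u,\theta)$ and $\epsilon:=e^{-u_0}$. There is a constant $C$ such that:*

*(a) $\|V_k(u,\omega)\|_x\le C\|\omega\|_2$ and $\epsilon\|X(u,\omega)\|_x\le C\|\omega\|_2$ for all $\omega\in R^m$.*

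*(b) $\sqrt\epsilon\,\|X(u,\omega)\|_x\le C\|\omega\|_2$ if $\omega\perp\theta$.*

*(c) If $\epsilon\le\frac12$ and $h=\sum_k\beta_kV_k(u,\theta)+X(u,\omega)$ with $\omega\perp\theta$, then $\|\omega\|_2\le C\sqrt\epsilon\,\|h\|_x$.*

**Proof:** Since $x\in(1-\epsilon)Q_0$, (2.3) shows that vectors of Euclidean norm $O(\epsilon)$ have bounded local norm. This covers $V_0$ and $\epsilon X$. For $i\ge1$, adding $\pm\theta_i(0,e^{-u_i}-\epsilon)$ to $x_i$ does not change $|x_i|$. So this vector also has bounded local norm, and the bound for $V_i$ follows. This proves (a).

If $\omega\perp\theta$ is a unit vector, then $x\pm\sqrt\epsilon X(u,\omega)=X(u,\theta\pm\sqrt\epsilon\omega)$ lies in $Q_0$, because $(1-\epsilon)^2(m+\epsilon)\le m$. Now (2.3) gives (b).

For (c), let $\|h\|_x<1$, so that $x\pm h\in Q_0$. The first coordinates of the components of $x$ and $h$ form the vectors $(1-\epsilon)\theta$ and $g:=\beta_0\epsilon\theta+(1-\epsilon)\omega$. Averaging the two inequalities $\|(1-\epsilon)\theta\pm g\|_2^2\le m$ gives $\|g\|_2^2\le2m\epsilon$. Finally, $\|g\|_2\ge(1-\epsilon)\|\omega\|_2$. □

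For a positive vector $a\in R^{m+1}$ write $|u|_a:=(\sum_ka_ku_k^2)^{1/2}$.

**Lemma 4.2** *Under the hypotheses of Theorem 4.2 there is a $\theta^*\in S$ with the following property. For every chart $X$ and chamber $W$ there is a vector $a$, with all $a_k\ge1$, such that as $t\to\infty$*
$$\frac{\rho\big(X(tp,\theta^*),X(tq,\theta^*)\big)}{t}\to|p-q|_a,\qquad\frac{F(X(tp,\theta^*))}{t}\to\langle a,p\rangle, \tag{4.3}$$
*uniformly for $p,q$ in bounded subsets of $W$.*

**Proof:** *Step 1: first derivatives.* The function $\phi_k:=\langle F'(X),V_k\rangle$ is a semialgebraic function of $e^{-u_0},\dots,e^{-u_m}$ and $\vartheta:=(\theta_1,\dots,\theta_{m-1})$. Hence it satisfies a polynomial equation
$$\sum_\alpha e^{-\langle\alpha,u\rangle}P_\alpha(\vartheta,\phi_k)=0. \tag{4.4}$$
Here $\alpha$ ranges over a finite nonempty set of integer vectors, and each $P_\alpha$ is a nonzero polynomial. Choose $\theta^*$ so that none of the polynomials $P_\alpha(\vartheta^*,\cdot)$, for any $k$ and any chart, vanishes identically.

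Fix a chart and a chamber. The hyperplanes $\langle\alpha-\alpha',u\rangle=0$ cut $\operatorname{int}W$ into finitely many open convex cones. Let $\Omega$ be one of them, and let $G\subset\Omega$ be compact and convex. For each $k$, a single $\alpha$ minimizes $\langle\alpha,u\rangle$ on $\Omega$.

By Lemma 4.1(a), $\phi_k$ is bounded for $\theta$ near $\theta^*$. Dividing (4.4) by the dominant exponential, we see that $P_\alpha(\vartheta^*,\phi_k(u,\theta))\to0$ uniformly in the regime
$$t\to\infty,\qquad u\in tG,\qquad\theta\to\theta^*. \tag{4.5}$$
So $\phi_k$ approaches a finite set of roots. By continuity and connectedness it converges to one root $a_k$, which depends only on $\Omega$.

Since $\phi_k=\partial(F\circ X)/\partial u_k$, integration along rays gives the second limit in (4.3) for $p\in\Omega$.

*Step 2: the metric.* In the regime (4.5), consider for $|s|\le1$ one of the curves
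$$c(s)=X(u+se_l,\theta),\qquad c(s)=X(u,\theta(\sqrt\epsilon s)).$$
Here $e_l$ is a coordinate vector, and $\theta(\cdot)$ is a great circle with $\theta(0)=\theta$ and unit initial velocity $\omega$. Let $V(s)$ be the value of $V_k$ along the curve.

By Lemma 4.1(a,b), the vectors $c',c'',V,V',V''$ have bounded local norms. Therefore $\phi(s):=\langle F'(c(s)),V(s)\rangle$ has a bounded second derivative, namely
$$\phi''=F'''[c',c',V]+F''[c'',V]+2F''[c',V']+\langle F',V''\rangle.$$
By Step 1, $\phi\to a_k$ uniformly on $[-1,1]$. It follows that
$$\phi'(0)=F''[c',V]+\langle F',V'\rangle\to0.$$

For the first curve, $V'=-V$ if $l=k$ and $V'=0$ otherwise. For the second, $V'$ has local norm $O(\sqrt\epsilon)$. Thus
$$F''[V_k,V_k]\to a_k,\qquad F''[V_k,V_l]\to0\ \ (l\ne k),\qquad F''[V_k,\sqrt\epsilon X(u,\omega)]\to0.$$

Let $x=X(u,\theta)$. The point $x+V_0$ lies on $\partial Q_0$. For $i\ge1$ and fixed $s>1$, the point $x+sV_i$ eventually lies outside $Q_0$, because $e^{-u_i}/\epsilon\to\infty$. So (2.2) gives $a_k\ge1$ for all $k$.

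Now let $h$ be as in Lemma 4.1(c). Applying that statement to the vector $X(u,\omega)$ shows that the cross term in $\|h\|_x^2$ is $o(|\beta|_a\|X(u,\omega)\|_x)$. We conclude that
$$\|h\|_x^2=(1+o(1))\big(|\beta|_a^2+\|X(u,\omega)\|_x^2\big). \tag{4.6}$$

*Step 3: distances.* Let $p,q\in\Omega$, and choose $G$ with $[p,q]\subset\operatorname{int}G$. Minimize length among the curves from $X(tp,\theta^*)$ to $X(tq,\theta^*)$ that lie in the compact set
$$\{X(u,\theta):\ u\in tG,\ \theta\in S,\ \|\theta-\theta^*\|_2\le1/t\}.$$
By (4.6), the minimum is $(|p-q|_a+o(1))t$. Moreover, along a minimizer, $u/t$ traces a curve of $|\cdot|_a$-length $|p-q|_a+o(1)$, and so it stays in $\operatorname{int}G$. By Lemma 4.1(c), $\theta$ changes by an amount exponentially small in $t$.

Since $(u,\theta)$ are local coordinates, for large $t$ the minimizer lies in the interior of our compact set. It is then a local geodesic, and by uniqueness it is the shortest path in $\operatorname{int}Q_0$. This proves the first limit in (4.3) on $\Omega$.

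By Lemma 4.1(a), the quotients in (4.3) are Lipschitz on $W$, uniformly in $t$. So both limits extend to the closure of $\Omega$ and are uniform on bounded sets.

*Step 4: $a$ does not depend on $\Omega$.* Suppose that two of the cones, with vectors $a$ and $a'$, share a facet. It spans a hyperplane $H$ that meets $\operatorname{int}W$. Comparing the limits (4.3) on this facet, we see that $b:=a-a'$ satisfies
$$\sum_kb_kh_k=0,\qquad\sum_kb_kh_k^2=0\qquad\text{for all }h\in H.$$

Assume $b\ne0$, so that $H=b^\perp$. A quadratic form that vanishes on a hyperplane has rank at most two, so $b$ has at most two nonzero entries. If it has one, then $H=\{u_k=0\}$ for some $k$. If it has two, say $b_k$ and $b_l$, then $h=b_le_k-b_ke_l$ gives $b_k+b_l=0$, and $H=\{u_k=u_l\}$. Neither hyperplane meets $\operatorname{int}W$. Hence $a=a'$. Any two of the cones are connected by a chain of such adjacent ones, and the lemma follows. □

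**Proof of Theorem 4.2:** For a marked point $z$ we now put
$$z(t):=(1-e^{-t})(\theta_1^*z_1,\dots,\theta_m^*z_m).$$
In a suitable chart, $z(t)=X(t\chi_z,\theta^*)$. Here $\chi_z$ has ones in position $0$ and in the positions of the corners of $z$, and zeros elsewhere. By Lemma 4.2 and (2.5),
$$T(z):=\lim F(z(t))/t=\langle a,\chi_z\rangle=|\chi_z|_a^2\in[1,\nu].$$
If $z\prec z'$, we can use one chart and one chamber for both points. The inner product of $\chi_z$ and $\chi_{z'}$ associated with $|\cdot|_a$ equals $T(z)$. So the angle $\gamma\in(0,\pi/2)$ between them satisfies
$$\cos^2\gamma=T(z)/T(z'). \tag{4.7}$$

Consider an octagon (3.2) with $z\in Z_k$ and $j=1$. Let $\gamma_1,\dots,\gamma_8$ be the angles of its steps, and let $\Sigma$ be their sum. We claim that
$$\Sigma\ge2\pi. \tag{4.8}$$

Suppose not. Each step determines a plane sector, spanned by $\chi_{z^{r-1}}$ and $\chi_{z^r}$. Take its arc of $|\cdot|_a$-radius $t$ and map it into $Q_0$ by $X(\cdot,\theta^*)$. The endpoints of the images are the points $z^r(t/\sqrt{T(z^r)})$, so the eight images form a closed curve $\Gamma_t$. On each arc, component $k+1$ stays in the angle between $z^{r-1}_{k+1}$ and $z^r_{k+1}$. Hence this component winds once about the origin.

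By (4.3), every point of $\Gamma_t$ is at distance $(1+o(1))t$ from $0$. Any two points of $\Gamma_t$ are separated, in one of the two directions, by a total angle of at most $\Sigma/2<\pi$. Lay the intervening sectors side by side in a plane, and apply (4.3) to the pieces of the chord joining the two points. This shows that their distance is at most $(2\sin(\Sigma/4)+o(1))t$.

Consequently, along the shortest path between any two points of $\Gamma_t$,
$$\rho(0,\cdot)\ge\big(1-\sin(\Sigma/4)-o(1)\big)t.$$
By (2.5), $w\ge\eta t$ on these paths for some fixed $\eta>0$. By Lemma 3.1 with $\delta=0$, $|x_{k+1}|$ tends to $\theta_{k+1}^*>0$ uniformly on them.

But shortest paths depend continuously on their endpoints. So the paths from one fixed point of $\Gamma_t$ to all the others contract $\Gamma_t$ inside $\{x_{k+1}\ne0\}$. This contradicts the winding number and proves (4.8).

The function $-\ln\cos^2\gamma$ is convex and increasing on $(0,\pi/2)$. Thus (4.7) and (4.8) give
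$$\frac14\sum_{r=1,3,5,7}\ln T(z^r)-\frac14\sum_{r=0,2,4,6}\ln T(z^r)=-\frac18\sum_{r=1}^8\ln\cos^2\gamma_r\ge-\ln\cos^2\frac\pi4=\ln2.$$
Averaging over $z\in Z_k$, we find that the mean of $\ln T$ over $Z_{k+1}$ exceeds its mean over $Z_k$ by at least $\ln2$. Since $1\le T\le\nu$, we obtain $\ln\nu\ge m\ln2$. □

We do not know whether the semialgebraic assumption can be removed from Theorem 4.2, or whether $Q_0$ has any barrier with unique geodesics when $n$ is large.

## 5 Local geodesics for the standard barriers

### 5.1 Linear and semidefinite constraints

For the polytopes in Theorem 4.1 some restriction on $\nu$ is necessary, because the logarithmic barrier never has loops. The proof rests on a sign property of the third derivative that is familiar for hyperbolic barriers [7].

**Proposition 5.1** *Let $F(x)=-\ln\det A(x)$, where $A$ is an injective affine map into the symmetric matrices. Then $F$ has no geodesic loops in $\{x:A(x)\succ0\}$. In particular, this holds for the logarithmic barrier of any polytope.*

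**Proof:** Let $\xi$ be a nonconstant local geodesic with $\xi(0)=y$. Consider the Bregman divergence
$$D(s):=F(y)-F(\xi(s))-\langle F'(\xi(s)),y-\xi(s)\rangle.$$
Then $D'=\langle F''(\xi)\xi',\xi-y\rangle$, and $D(0)=D'(0)=0$. Write $A=A(\xi(s))$, and let $\dot A\neq0$ be its derivative in $s$. By (2.1),
$$D''=\|\xi'\|_\xi^2+\tfrac12F'''(\xi)[\xi',\xi',\xi-y]=\operatorname{tr}\big(A^{-1}\dot AA^{-1}\dot AA^{-1}A(y)\big)>0.$$
Hence $D(1)>0$ and $\xi(1)\ne y$. □

### 5.2 The simplex

In the orthant every local geodesic is a shortest path [15, Section 6.1]. A single linear equation is enough to lose a factor proportional to the dimension.

**Proposition 5.2** *Let $n\ge6$, and let $F(x)=-\sum_{i=0}^n\ln x_i$ on the simplex $\{x\in R_+^{n+1}:\sum_ix_i=1\}$. There is a local geodesic whose length exceeds $(n+1)/2$ times the distance between its endpoints.*

**Proof:** The substitution $u_i=-\ln x_i$ identifies our manifold with the hypersurface $M:=\{u:\sum_ie^{-u_i}=1\}$ of Euclidean space. As $t\to\infty$, the sets $M/t$ converge to $B:=\partial R_+^{n+1}$, the union of the facets $B_i:=\{d\ge0:d_i=0\}$.

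Define $E_t:B\to M/t$ by adding $t^{-1}\ln\sum_ie^{-td_i}$ to every coordinate of $d$. Along a segment in $B$, the added term is convex, has a bounded derivative, and takes values in $[0,t^{-1}\ln(n+1)]$. Its derivative therefore tends to zero in $L^2$. So for a broken line $\zeta$ in $B$, the length and the energy of $E_t\circ\zeta$ converge to those of $\zeta$. Here the energy is the integral of the squared speed.

Put $N:=n+1$. For a small $\kappa>0$ and $k=1,\dots,n$, let
$$p_k:=\sin(\pi k/N),\qquad q_k:=(1-k\kappa)p_k,\qquad y_k(s):=(1-s)p_k-sq_k.$$
The function $y_k$ vanishes at $s_k=1/(2-k\kappa)$, and $0=:s_0<s_1<\dots<s_n<s_{n+1}:=1$. Define a broken line in $B$ by
$$\zeta(s):=(-y_1(s),\dots,-y_i(s),\,0,\,y_{i+1}(s),\dots,y_n(s)),\qquad s_i\le s\le s_{i+1}.$$
It runs from $(0,p)$ to $(q,0)$ through $B_0,\dots,B_n$, and its length is $\|p+q\|_2$.

On $B_i$ consider the isometry $d\mapsto(-d_0,\dots,-d_{i-1},d_{i+1},\dots,d_n)$ into $R^n$. The maps for $B_{i-1}$ and $B_i$ agree on $B_{i-1}\cap B_i$. If $\eta>0$ is small, a curve in $B$ within uniform distance $\eta$ of $\zeta$ lies in $B_{i-1}\cup B_i$ near time $s_i$, $1\le i\le n$. At all other times it lies in the same facet as $\zeta$ and in no other. Such a curve therefore unfolds to a curve in $R^n$ with the same energy. Since $\zeta$ unfolds to the straight line $y(s)$, it is the unique minimizer of energy among these curves with its endpoints.

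Now minimize energy among the curves in $M/t$ from $E_t(0,p)$ to $E_t(q,0)$ at uniform distance at most $\eta$ from $\zeta$. By lower semicontinuity and the uniqueness just shown, the minimizers converge uniformly to $\zeta$. So for large $t$ the constraint is inactive, and they are local geodesics of length at least $\|p+q\|_2-o(1)$.

On the other hand, $(0,p)$ and $(q,0)$ are joined by a broken line in $B_0\cup B_n$ of squared length
$$(p_n+q_1)^2+\sum_{k=1}^{n-1}(p_k-q_{k+1})^2.$$
As $\kappa\to0$, this tends to
$$2N\sin^2\frac\pi{2N}+2\sin^2\frac\pi N\le\frac{\pi^2(N+4)}{2N^2},$$
while $\|p+q\|_2^2\to2N$. The limiting ratio of the squared lengths is thus at least $4N^3/(\pi^2(N+4))$, which exceeds $N^2/4$ for $N\ge7$. It remains to take $\kappa$ small and then $t$ large. □
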